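# A sharp Hoffman–Wielandt type inequality for the PESS preconditioner with the symmetric part as shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parameterized extended shift-splitting (PESS) preconditioner for nonsingular saddle point problems with nonsymmetric positive definite (1,1) block, when the first shift is a positive multiple of the symmetric part of that block. We ask how far the skew-symmetric part can move all the eigenvalues at once. The displacement of an eigenvalue is measured by an explicit structured backward error. We prove a weighted majorization of the squared displacements by the squared singular values of the scaled skew-symmetric part. Its constant is one, and equality can be attained for all symmetric data and all possible singular values. We also obtain a Hoffman–Wielandt type matching, a bound on the number of outliers that does not involve the parameters of the method, and, for splitting weight $l>1/2$, convergence bounds with no explicit dependence on the dimension. An example shows that this stability of the spectrum can fail for shifts arbitrarily close to the symmetric part.

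**KEYWORDS**

eigenvalue distribution, majorization, preconditioning, saddle point problem, shift-splitting

## 1 | INTRODUCTION

We are concerned with the linear system

$$\mathfrak A\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix},\tag{1}$$

in which $B\in\mathbb R^{m\times n}$ has rank $n\ge1$ and $A=H+S\in\mathbb R^{m\times m}$, with $H$ symmetric positive definite (SPD) and $S$ skew-symmetric. In incompressible flow, $S$ represents convection and $S=0$ gives the Stokes problem [1].

Shift-splitting was introduced by Bai et al. [2] and applied to saddle point problems by Cao et al. [3, 4]. Salkuyeh and Rahimian [5] used matrices as shifts, and Huang et al. [6] added a weight $l$. For problem (1), Vakili, Ebadi and Vuik [7] combined both features in the preconditioner

$$\mathcal P_{PESS}=\Omega+l\mathfrak A,\qquad \Omega=\operatorname{diag}(\alpha P,\beta Q),\tag{2}$$

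with $P$ and $Q$ SPD. They enclose each eigenvalue of $\mathcal P_{PESS}^{-1}\mathfrak A$ by means of Rayleigh quotients. Their theory treats every $P$ alike, but all their PESS computations use $P=0.01H$, and the iteration counts for the Oseen problem then hardly change with the mesh.

When $P$ is a multiple of $H$ and $S=0$, the spectrum is known in closed form [8]. This suggests the question of the present article: *for this shift, how far can $S$ move the whole spectrum?* Convection is a lower order term, so few eigenvalues should move far. Enclosures such as those in References 6, 7 and 9, or the field-of-values analysis of Chen and Greif [10], use only a norm of the skew-symmetric part and cannot show this.

The standard perturbation theorems do not settle the question, because the matrix for $S=0$ is nonnormal and may be defective. The theorem of Hoffman and Wielandt [11] needs normal matrices. Those of Kahan [12] and Hansmann [13] need a Hermitian unperturbed matrix, and Song's extension to arbitrary matrices [14] has dimension-dependent constants. Another estimate of Hansmann [15] holds for all matrices but measures distance from the numerical range. Here that set contains the origin, which is what the slow modes approach.

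We answer the question with a sharp inequality (Theorem 1). Testing a matrix on its Schur vectors is an old idea [15, 16]. The ingredient that appears to be new is a cubic polynomial in the scaled saddle point matrix whose symmetric part is block diagonal. It makes every Schur vector obey the same scalar relations as an eigenvector.

Section 2 defines the displacement of an eigenvalue. Section 3 contains the spectral results, and Section 4 applies them to convergence. Two examples are worked out in Section 5, and Section 6 concludes.

## 2 | THE PESS PRECONDITIONER WITH THE SYMMETRIC PART AS SHIFT

Except in Example 2, we assume that **$P=H$, $Q$ is SPD and $\alpha,\beta,l>0$**. A scalar factor in $P$ is absorbed in $\alpha$. Unmarked norms are Euclidean or spectral, and $\|z\|_\Omega=\|\Omega^{1/2}z\|$. Put

$$N=H^{-1/2}SH^{-1/2},\qquad C=\sqrt{\alpha/\beta}\,H^{-1/2}BQ^{-1/2},\qquad K=CC^T,\qquad G=C^TC,$$

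$$T=\alpha\,\Omega^{-1/2}\mathfrak A\,\Omega^{-1/2}=\begin{pmatrix}I+N&C\\-C^T&0\end{pmatrix}.\tag{3}$$

Then $\Omega^{1/2}\mathcal P_{PESS}^{-1}\mathfrak A\,\Omega^{-1/2}=(\alpha I+lT)^{-1}T$. Let $\lambda_1,\dots,\lambda_{m+n}$ be the eigenvalues of $T$, with algebraic multiplicity. The preconditioned matrix has the eigenvalues

$$\mu_j=\frac{\lambda_j}{\alpha+l\lambda_j},$$

and the iteration matrix $\Gamma=I-\mathcal P_{PESS}^{-1}\mathfrak A$ has the eigenvalues $1-\mu_j$. It is therefore enough to study $T$.

Let $s_1\ge\dots\ge s_m$ be the singular values of $N$, and let $0<c_1\le\dots\le c_n$ be the eigenvalues of $G$. The number $\chi=c_n/c_1$ is the ratio of the extreme eigenvalues of $Q^{-1}B^TH^{-1}B$. Neither $\chi$ nor the $s_i$ depend on $\alpha,\beta,l$.

Set $c_0=0$. Let $\mathcal I=\{0,\dots,n\}$ if $m>n$ and $\mathcal I=\{1,\dots,n\}$ if $m=n$, so that the spectrum of $K$ is $\{c_i:i\in\mathcal I\}$. Eliminating the second block shows that $\lambda\ne0$ is an eigenvalue of $T$ if and only if

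$$Nu=\big((\lambda-1)I+\lambda^{-1}K\big)u\quad\text{for some }u\ne0.\tag{4}$$

For $S=0$, the eigenvalues are thus the zeros of the functions

$$g_i(\lambda)=\lambda-1+c_i/\lambda,\qquad i\in\mathcal I.$$

We define the *displacement* $\tau(\lambda)$ as the least norm of a complex skew-Hermitian matrix which, put in place of $N$ in (3), makes $\lambda$ an eigenvalue. If there is none, $\tau(\lambda)=\infty$. The function $\tau$ does not depend on $S$.

For $\lambda=a+\mathrm ib$ with $a>0$, put

$$\kappa=\frac{(1-a)|\lambda|^2}{a},\qquad \sigma=\frac{(2a-1)b}{a},\qquad\text{so that}\qquad \lambda-1+\frac\kappa\lambda=\mathrm i\sigma.\tag{5}$$

Call a pair $\xi,\xi'\ge0$ *admissible* if $(c_i-\xi)(c_i-\xi')\ge0$ for all $i\in\mathcal I$, and write

$$\psi_{\xi\xi'}(\lambda)=\sigma^2+\frac{(\xi'-\kappa)(\kappa-\xi)}{|\lambda|^2}.$$

**Lemma 1.** *Let $\operatorname{Re}\lambda>0$. Then, with $\min\emptyset=\infty$,*

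$$\tau(\lambda)^2=\min\Big\{\sum_{i\in\mathcal I}p_i|g_i(\lambda)|^2:\ p_i\ge0,\ \sum_{i\in\mathcal I}p_i=1,\ \sum_{i\in\mathcal I}p_i\operatorname{Re}g_i(\lambda)=0\Big\}.\tag{6}$$

*For every admissible pair, $\tau(\lambda)^2\ge\psi_{\xi\xi'}(\lambda)$. Any feasible $p$ supported on $\{i:c_i\in\{\xi,\xi'\}\}$ is a minimizer, with value $\psi_{\xi\xi'}(\lambda)$.*

*Proof.* Let $\|u\|=1$. A skew-Hermitian matrix mapping $u$ to $w$ exists exactly when $\operatorname{Re}u^*w=0$, and its least norm is $\|w\|$; compare Reference 17. Indeed, necessity is clear. For $w\ne0$, take $\mathrm i\|w\|$ times a Householder reflection (or the identity) that maps $u$ to $-\mathrm iw/\|w\|$. Apply this to the right side of (4) and expand $u$ in eigenvectors of $K$. This gives (6).

By (5), $g_i(\lambda)=\mathrm i\sigma+(c_i-\kappa)/\lambda$. The last constraint in (6) therefore says that $\sum p_ic_i=\kappa$. For feasible $p$ we get

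$$\sum p_i|g_i(\lambda)|^2=\sigma^2+\frac{\sum p_i(c_i-\kappa)^2}{|\lambda|^2}=\psi_{\xi\xi'}(\lambda)+\frac{\sum p_i(c_i-\xi)(c_i-\xi')}{|\lambda|^2},$$

which proves the remaining claims. ∎

*Remark* 1. Thus $\tau(\lambda)$ is finite exactly when $\kappa$ lies between the extreme eigenvalues of $K$. In that case $\tau^2=\psi_{\xi\xi'}$, where $\xi\le\kappa\le\xi'$ are the nearest eigenvalues of $K$ on either side. By (6), $\min_i|g_i(\lambda)|\le\tau(\lambda)$. Hence the distance from $\lambda$ to the spectrum for $S=0$ is at most $\max\{\tau(\lambda),\sqrt{|\lambda|\tau(\lambda)}\}$.

## 3 | THE EIGENVALUE DISTRIBUTION OF THE PESS PRECONDITIONED MATRIX

Write $a_j=\operatorname{Re}\lambda_j$ and $\tau_j=\tau(\lambda_j)$. By definition, $\tau_j\le s_1$. To bring in the other singular values, we need two lemmas.

**Lemma 2.** *The matrix $T$ is nonsingular, and for every $z=(u;v)\in\mathbb C^m\times\mathbb C^n$,*

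$$\operatorname{Re}z^*Tz=\|u\|^2,\tag{7}$$

$$\operatorname{Re}z^*T(I-T)^2z=\|Cv\|^2-\|Nu\|^2,\tag{8}$$

$$\operatorname{Re}z^*T^{-1}z\ge v^*G^{-1}v.\tag{9}$$

*Equality holds in (9) if $m=n$.*

*Proof.* Identity (7) is read off from (3). If $Tz=0$, it gives $u=0$, then $Cv=0$, and so $z=0$. Block multiplication yields

$$T(I-T)=\begin{pmatrix}K-N-N^2&-NC\\C^TN&G\end{pmatrix},$$

$$T(I-T)^2=\begin{pmatrix}N^2+N^3-KN-NK&(N^2-K)C\\-C^T(N^2-K)&G-C^TNC\end{pmatrix}.$$

The matrices $N^3$, $KN+NK$ and $C^TNC$ are skew-symmetric. The symmetric part of $T(I-T)^2$ is therefore $\operatorname{diag}(-N^TN,G)$, which is (8).

Finally, let $z=Tz'$ with $z'=(u';v')$. The left side of (9) equals $\|u'\|^2$ by (7). Since $v=-C^Tu'$, the right side is $u'^*CG^{-1}C^Tu'$. The matrix $CG^{-1}C^T$ is an orthogonal projector, equal to $I$ when $m=n$. ∎

Let $z_j=(u_j;v_j)$ be an orthonormal basis in which $T$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_{m+n}$. Let $y_1,\dots,y_n$ be orthonormal with $Gy_i=c_iy_i$, and put $\pi_{ij}=|y_i^*v_j|^2$. Because the matrix with columns $z_j$ is unitary,

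$$\sum_ju_ju_j^*=I_m,\qquad \sum_j\pi_{ij}=1.\tag{10}$$

**Lemma 3.** *For each $j$ we have $a_j=\|u_j\|^2>0$ and $\sum_{i=1}^n\pi_{ij}=1-a_j$. Moreover, there is $w_{0j}\ge0$, equal to zero if $m=n$, such that*

$$\|Nu_j\|^2=w_{0j}|\lambda_j-1|^2+\sum_{i=1}^n\pi_{ij}\frac{|\lambda_j^2-\lambda_j+c_i|^2}{c_i}\ \ge\ a_j\tau_j^2.\tag{11}$$

*Proof.* We drop the index $j$ and write $\lambda=a+\mathrm ib$. By triangularity, $z^*r(T)z=r(\lambda)$ for every polynomial $r$ in the variable and its inverse. Thus (7) gives $\|u\|^2=a$ and $\sum\pi_i=\|v\|^2=1-a$. Put

$$w_i=\frac{\pi_i|\lambda|^2}{c_i}\quad(1\le i\le n),\qquad w_0=a-\sum_{i=1}^nw_i.$$

Inequality (9) reads $a/|\lambda|^2\ge\sum\pi_i/c_i$. Hence $w_0\ge0$, with equality if $m=n$. It also excludes $a=0$, which would force $u=0$ and $v=0$. With sums over $\mathcal I$, we have

$$\sum w_i=a,\qquad \sum w_ic_i=(1-a)|\lambda|^2,\qquad \sum w_ic_i^2=|\lambda|^2\|Cv\|^2.$$

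It follows that $\sum w_i\operatorname{Re}g_i(\lambda)=a(a-1)+a(1-a)=0$. So $p=w/a$ is feasible in (6). Furthermore,

$$\begin{aligned}\sum w_i|g_i(\lambda)|^2&=a|\lambda-1|^2+2(1-a)\operatorname{Re}(\lambda^2-\lambda)+\|Cv\|^2\\&=\|Cv\|^2-a(1-a)^2-(2-3a)b^2\\&=\|Cv\|^2-\operatorname{Re}\big(\lambda(1-\lambda)^2\big)=\|Nu\|^2,\end{aligned}$$

where the last step is (8). This is the equality in (11), and the inequality follows from (6). ∎

We can now prove the main result. Note that $\sum_ja_j=\operatorname{tr}T=m$, so both sides of (12) have the same total weight.

**Theorem 1.** *Let $P=H$ and $\alpha,\beta>0$. For every nondecreasing convex function $\phi$ on $[0,\infty)$,*

$$\sum_{j=1}^{m+n}(\operatorname{Re}\lambda_j)\,\phi\big(\tau(\lambda_j)^2\big)\le\sum_{i=1}^m\phi(s_i^2).\tag{12}$$

*The inequality is sharp in two senses.*

I. *Fix $H,B,Q,\alpha,\beta$, and let $s_1,\dots,s_m$ be the singular values of any real skew-symmetric matrix of order $m$. There is a real skew-symmetric $S$ for which $N$ has these singular values and (12) is an equality for all $\phi$.*

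II. *If $K$ has at most two distinct eigenvalues, in particular if $Q$ is a multiple of $B^TH^{-1}B$, then $\sum_ja_j\tau_j^2=\|N\|_F^2$ for every $S$.*

*Proof.* By (11), the monotonicity of $\phi$ and Jensen's inequality,

$$a_j\phi(\tau_j^2)\le a_j\,\phi\Big(\frac{u_j^*N^TNu_j}{u_j^*u_j}\Big)\le u_j^*\phi(N^TN)u_j.\tag{13}$$

Summing over $j$ and using (10) gives (12).

For I, note that $s_{2r-1}=s_{2r}$, and that $s_m=0$ if $m$ is odd. Let $x_1,\dots,x_m$ be real orthonormal eigenvectors of $K$, ordered by increasing eigenvalue. Take

$$N=\sum_{r\le m/2}s_{2r}\,(x_{2r-1}x_{2r}^T-x_{2r}x_{2r-1}^T),\qquad S=H^{1/2}NH^{1/2}.$$

Let $X$ run through the spaces $\operatorname{span}\{x_{2r-1},x_{2r}\}$, together with $\operatorname{span}\{x_m\}$ if $m$ is odd. The spaces $X\times C^TX$ are invariant under $T$ and form an orthogonal decomposition of $\mathbb C^{m+n}$. On $X\times C^TX$, the trace of $T$ is $\dim X$.

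Let $s$ be the singular value attached to $X$, and let $\lambda$ be an eigenvalue of this block. Then (4) holds with a unit vector $u\in X$, and $\|Nu\|=s$. The feasible $p$ defined by $u$ is supported on two equal or adjacent eigenvalues of $K$, and these form an admissible pair. By Lemma 1, $\tau(\lambda)=s$. The block thus contributes $\phi(s^2)\dim X$ to each side of (12).

In case II, every feasible $p$ is a minimizer by Lemma 1. Hence (11) is an equality throughout, and we sum it over $j$. ∎

The equality in (11) also shows that every $c_i$ has a perturbed eigenvalue of its own. The numerators below are products of squared distances to the two unperturbed eigenvalues $\frac12(1\pm\sqrt{1-4c_i})$.

**Theorem 2.** *Let $P=H$ and $\alpha,\beta>0$. There are distinct indices $j_1,\dots,j_n$ such that*

$$\sum_{i=1}^n\frac{|\lambda_{j_i}^2-\lambda_{j_i}+c_i|^2}{c_i}\le\|N\|_F^2.\tag{14}$$

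*The constant one on the right cannot be reduced.*

*Proof.* By (10) and (11),

$$\sum_{i,j}\pi_{ij}\,|\lambda_j^2-\lambda_j+c_i|^2/c_i\le\|N\|_F^2.$$

Append to the matrix $(\pi_{ij})$ $m$ rows, each equal to $(a_1,\dots,a_{m+n})/m$. The result is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. At least one of these permutations gives (14).

For sharpness, take $m=n=2$, $C=I$ and $s_1=s_2=s>0$. Every eigenvalue satisfies $\lambda^2-\lambda+1=\pm\mathrm is\lambda$, and $|\lambda|\to1$ as $s\to0$. The ratio of the two sides of (14) therefore tends to one. ∎

When $\alpha/\beta$ is small, $n$ eigenvalues lie near zero and carry little weight in (12). For them the right side can be scaled down accordingly. We use the Riccati approach to invariant subspaces [18].

**Theorem 3.** *Let $P=H$, $\alpha,\beta>0$ and $c_n<1/4$, and put $\vartheta=\frac12(1-\sqrt{1-4c_n})$. Then $n$ eigenvalues of $T$ satisfy $|\lambda_j|\le\vartheta$, and the other $m$ satisfy $a_j\ge1-\vartheta$. For every nonnegative, nondecreasing convex $\phi$,*

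$$\sum_{|\lambda_j|\le\vartheta}a_j\,\phi(\tau_j^2)\le\vartheta\sum_{i=1}^m\phi(s_i^2).\tag{15}$$

*Proof.* Put $r=\vartheta/\|C\|$. From $\vartheta=\|C\|^2+\vartheta^2$ we get $r=\|C\|(1+r^2)$. Since $\|(I+N)^{-1}\|\le1$, the map

$$F\mapsto-(I+N)^{-1}(C+FC^TF)$$

sends the ball $\|F\|\le r$ of $\mathbb R^{m\times n}$ into itself. By Brouwer's theorem it has a fixed point $F$, and then

$$\begin{pmatrix}I&-F\\0&I\end{pmatrix}T\begin{pmatrix}I&F\\0&I\end{pmatrix}=\begin{pmatrix}I+N+FC^T&0\\-C^T&-C^TF\end{pmatrix}.$$

Both $FC^T$ and $C^TF$ have norm at most $\vartheta<1/2$, which locates the eigenvalues.

The $n$ small eigenvalues belong to the invariant subspace $\{(Fv;v)\}$. Choose the Schur basis so that $z_1,\dots,z_n$ span it. Every unit vector $(u;v)$ in this subspace has $\|u\|^2\le r^2/(1+r^2)=\vartheta$. Hence $\|\sum_{j\le n}u_ju_j^*\|\le\vartheta$, and summing (13) over $j\le n$ gives (15). ∎

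To remove the weights, we bound them from below. With the principal square root, define

$$h(a)=(1-2a)^2\Big(\frac{c_1}{a(1-a)}-1\Big),\qquad a_*(t)=\frac12\Big(1-\operatorname{Re}\sqrt{(1+\mathrm it)^2-4c_1}\Big).$$

**Lemma 4.** *Let $a=\operatorname{Re}\lambda>0$.*

I. *Suppose $a<1/2$. Take the admissible pair $(\xi,\xi')=(\kappa,\kappa)$ if $\kappa\ge c_1$, and $(0,c_1)$ otherwise. Then $\psi_{\xi\xi'}(\lambda)\ge h(a)$.*

II. *The function $a_*$ is strictly decreasing on $[0,\infty)$. For $t>0$ we have $a_*(t)<1/2$ and $h(a_*(t))=t^2$. For $t\ge0$,*

$$a_*(t)\ge\frac{c_1}{1+t^2+4c_1},\qquad\text{and}\qquad\tau(\lambda)\le t\ \text{ implies }\ a\ge a_*(t).\tag{16}$$

*Proof.* By (5),

$$\sigma^2=(1-2a)^2\Big(\frac{\kappa}{a(1-a)}-1\Big).$$

This proves I when $\kappa\ge c_1$. Otherwise $\psi_{\xi\xi'}=\sigma^2+(c_1-\kappa)(1-a)/a$, and I follows from $(1-a)^2\ge(1-2a)^2$.

For $0<a<1/2$, put $w=4a(1-a)$. Then

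$$w\,\big(h(a)-t^2\big)=w^2-(1+t^2+4c_1)w+4c_1.$$

The formula $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$ shows that the smaller root of this quadratic is $4a_*(t)(1-a_*(t))$. This root is strictly decreasing in $t$ and is at least $4c_1/(1+t^2+4c_1)$. Since $a_*\le1/2$, the stated properties of $a_*$ follow.

Finally, let $\tau(\lambda)\le t$. If $a<1/2$, then I and Lemma 1 give $h(a)\le t^2$, so $w$ is at least the smaller root and $a\ge a_*(t)$. If $a\ge1/2$, there is nothing to prove. ∎

For $t>0$, let

$$E(t)=\sum_{i=1}^m\max\{s_i^2-t^2,0\},\qquad M(t)=3\chi\,(2+t^{-2})\,E(t).$$

**Theorem 4.** *Let $P=H$. For all $\alpha,\beta>0$ and $t>0$, at most $M(t)$ eigenvalues of $T$ have displacement $\tau_j\ge2t$.*

*Proof.* By (16), such an eigenvalue satisfies

$$a_j(\tau_j^2-t^2)\ge\frac{c_1(\tau_j^2-t^2)}{1+\tau_j^2+4c_1}\ge\frac{3c_1t^2}{1+4t^2+4c_1}.$$

Take $\phi(x)=\max\{x-t^2,0\}$. If $c_n\ge1/4$, then $1/c_1\le4\chi$, and (12) bounds the number of these eigenvalues by

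$$\frac{4\chi(1+4t^2)+4}{3t^2}\,E(t)\le M(t).$$

If $c_n<1/4$, then $\vartheta\le2c_n$. By (15), at most $2\chi(2+4t^2)E(t)/(3t^2)$ of them have $|\lambda_j|\le\vartheta$. The others have $a_j>1/2$, so by (12) there are at most $2E(t)/(3t^2)$ of those. The total is again at most $M(t)$. ∎

## 4 | DIMENSION-FREE CONVERGENCE OF THE PESS METHOD

Eigenvalues alone do not bound the powers of a nonnormal matrix, but Lemma 2 also controls the resolvent. It is a known principle that compact perturbations do not worsen the asymptotic linear rate of Krylov methods [19, 20]. Theorem 5 is a version of it for PESS, with the explicit outlier count of Theorem 4. We begin with a standard type of determinant estimate.

**Lemma 5.** *Let the eigenvalues of a square matrix $X$ have nonnegative real parts. Suppose that $\operatorname{Re}z^*Xz\ge-z^*Dz$ for all $z$, where $D$ is positive semidefinite and $\operatorname{tr}D\le E$. Then*

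$$\|(X+\zeta I)^{-1}\|\le\delta^{-1}\exp\big((1+4E/\delta)^2\big)\qquad\text{for }\operatorname{Re}\zeta\ge\delta>0.$$

*Proof.* For $\operatorname{Re}\zeta>0$, let $R=(X+D+\zeta I)^{-1}$ and $\Delta(\zeta)=\det(I-DR)$. Then $\|R\|\le1/\operatorname{Re}\zeta$, $\Delta(\zeta)\ne0$, and $(X+\zeta I)^{-1}=R(I-DR)^{-1}$.

The trace norm of $DR$ is at most $E/\operatorname{Re}\zeta$. Both $|\Delta|$ and $|\Delta|\,\|(I-DR)^{-1}\|$ are products of singular values of $I-DR$, so both are at most $\exp(E/\operatorname{Re}\zeta)$. Also, $|\Delta|\ge1/2$ when $\operatorname{Re}\zeta\ge2E$.

The function $U=2E/\delta-\log|\Delta|$ is therefore nonnegative and harmonic for $\operatorname{Re}\zeta>\delta/2$. For $\operatorname{Re}\zeta\ge\delta$, Harnack's inequality in this half-plane gives

$$U(\zeta)\le(1+4E/\delta)\,U(\zeta+2E)\le(1+4E/\delta)^2.$$

The claim follows from $\|(X+\zeta I)^{-1}\|\le\delta^{-1}e^{U(\zeta)}$. ∎

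For $l>1/2$, define

$$\rho_*(t)=\max\Big\{\frac1l-1,\ 1-\frac{a_*(t)}{\alpha+l\,a_*(t)}\Big\}<1.$$

**Theorem 5.** *Let $P=H$, $\alpha,\beta>0$ and $l>1/2$.*

I. *We have $\rho(\Gamma)\le\rho_*(s_1)$. If $l\ge1$ and $c_1\le1/4$, then $\rho_*(0)$ is exactly the spectral radius of $\Gamma$ for $S=0$.*

II. *Let $t>0$, and let $\mathcal W$ be the spectral subspace of $\Gamma$ for the eigenvalues $1-\mu_j$ with $\tau_j<2t$. Its codimension $m_t$ is at most $M(t)$. There is a constant $L$, a continuous function of $t,c_1,c_n,E(t)$ alone, such that*

$$\|\Gamma^ke\|_\Omega\le L\,\rho_*(3t)^k\|e\|_\Omega\qquad(e\in\mathcal W,\ k\ge0).\tag{17}$$

*The residuals of GMRES in the $\Omega$-inner product, applied to the left preconditioned system, satisfy*

$$\|r_{k+m_t}\|_\Omega\le L\,\rho_*(3t)^k\|r_0\|_\Omega\qquad(k\ge0).\tag{18}$$

*Proof.* The map $\gamma(\lambda)=1-\lambda/(\alpha+l\lambda)$ sends the half-plane $\operatorname{Re}\lambda\ge a_*(t)$ into the disc with diameter $[1-1/l,\gamma(a_*(t))]$. Hence $|\gamma|\le\rho_*(t)$ on that half-plane. The bound in I follows from (16) and $\tau_j\le s_1$. If $c_1\le1/4$, then $a_*(0)$ is a zero of $g_1$, which gives the second claim of I.

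In the rest of the proof, "bounded" means bounded by a continuous function of $t,c_1,c_n,E(t)$. Put $s=(t^2+E(t))^{1/2}\ge s_1$. Then $\|T\|\le1+s+\sqrt{c_n}$. If $Tz'=z$ with $z'=(u';v')$, then (7) and the first block row give

$$\|u'\|^2\le\|z'\|\|z\|,\qquad \sqrt{c_1}\,\|v'\|\le\|z\|+(1+s)\|u'\|.$$

So $\|T^{-1}\|$ is bounded as well.

Let $T_1$ be the restriction of $T$ to $\Omega^{1/2}\mathcal W$. Put $a'=a_*(3t)$ and $b'=2+s+\sqrt{c_n}$. By Lemma 4, the spectrum of $T_1$ lies in the interior of the rectangle

$$a'\le\operatorname{Re}\lambda\le b',\qquad|\operatorname{Im}\lambda|\le b'.$$

On the top, bottom and right sides, $\|(T_1-\lambda I)^{-1}\|\le1$.

Fix $\lambda$ on the left side. Choose $\xi,\xi'$ for this $\lambda$ as in Lemma 4, and set

$$q(\zeta)=4t^2\zeta+\frac{(\zeta-\zeta^2-\xi)(\zeta-\zeta^2-\xi')}{\zeta}=4t^2\zeta+\zeta(1-\zeta)^2-(\xi+\xi')(1-\zeta)+\frac{\xi\xi'}\zeta.$$

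For $\operatorname{Re}\zeta>0$, relation (5) at $\zeta$ reads $\zeta-\zeta^2=\kappa-\mathrm i\sigma\zeta$. Substituting it in the first expression gives

$$\operatorname{Re}q(\zeta)=(\operatorname{Re}\zeta)\big(4t^2-\psi_{\xi\xi'}(\zeta)\big).$$

By Lemma 1, $\operatorname{Re}q\ge0$ on the spectrum of $T_1$. By Lemma 4, $\operatorname{Re}q(\lambda)\le-5t^2a'$. The second expression and Lemma 2 give

$$\operatorname{Re}z^*q(T)z\ge4t^2\|u\|^2-\|Nu\|^2+v^*G^{-1}(G-\xi I)(G-\xi'I)v\ge-u^*D_0u,$$

where $D_0$ is the positive part of $N^TN-4t^2I$. Its trace is at most $E(t)$.

We apply Lemma 5 with $X=q(T_1)$, $\delta=5t^2a'$, and $D$ the compression of $\operatorname{diag}(D_0,0)$ to $\Omega^{1/2}\mathcal W$. It shows that $(q(T_1)-q(\lambda)I)^{-1}$ is bounded. Now

$$(T_1-\lambda I)^{-1}=\tilde q(T_1)\big(q(T_1)-q(\lambda)I\big)^{-1},\qquad \tilde q(\zeta)=\frac{q(\zeta)-q(\lambda)}{\zeta-\lambda},$$

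and $\tilde q$ is a combination of $\zeta^{-1},1,\zeta,\zeta^2$ with bounded coefficients. The resolvent of $T_1$ is thus bounded on the whole boundary of the rectangle. Since $|\gamma|\le\rho_*(3t)$ there, Cauchy's formula for $\gamma(T_1)^k$ proves (17).

For (18), use the residual polynomial $(1-\mu)^k\prod_{\tau_j\ge2t}(1-\mu/\mu_j)$. The product, evaluated at $\mathcal P_{PESS}^{-1}\mathfrak A$, maps every vector into $\mathcal W$. In the coordinates of (3), each of its factors is

$$(I-T/\lambda_j)\,\alpha(\alpha I+lT)^{-1},$$

which has norm at most $1+\|T\|\|T^{-1}\|$ by (7). There are at most $M(t)$ factors, so (18) follows from (17) after enlarging $L$. ∎

## 5 | EXAMPLES

Both examples are analytical. The first applies the theory to flow problems, and the second shows the role of the hypothesis $P=H$.

**Example 1.** Take the Oseen problem with viscosity $\nu$, bounded wind $w$ and Dirichlet conditions on a bounded Lipschitz domain in $\mathbb R^d$, $d=2,3$. Use conforming finite elements with mean-zero pressures and inf-sup constant at least $\gamma_0>0$. Write the convection term in skew-symmetric form, and let $Q$ be the pressure mass matrix. Since $\|\operatorname{div}u\|_{L^2}\le\|\nabla u\|_{L^2}$ on $H_0^1$,

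$$\frac{\alpha\gamma_0^2}{\beta\nu}\le c_1\le c_n\le\frac{\alpha}{\beta\nu},\qquad\chi\le\gamma_0^{-2}.$$

Here $S=(W-W^T)/2$, where $W$ represents the form $(w\cdot\nabla u,v)$. This form is bounded by $\|w\|_\infty\|\nabla u\|_{L^2}\|v\|_{L^2}$. By the min-max principle, the $i$th singular value of $H^{-1/2}WH^{-1/2}$ is at most $\nu^{-1}\|w\|_\infty\Lambda_i^{-1/2}$, where $\Lambda_i$ is the $i$th Dirichlet eigenvalue of the vector Laplacian. By the singular value inequality for sums, the same number bounds $s_{2i-1}$.

The Li–Yau inequality [21] gives $\Lambda_i\ge\mathrm{const}\cdot i^{2/d}$, with a positive constant depending only on the domain. Hence $s_i\le R\,i^{-1/d}$, where $R=\mathrm{const}\cdot\|w\|_\infty/\nu$. Only indices $i\le(R/t)^d$ contribute to $E(t)$. For $0<t\le R$ we obtain

$$M(t)\le\frac{3(2+t^{-2})}{\gamma_0^2}\times\begin{cases}R^2\big(1+2\log(R/t)\big),&d=2,\\[2pt]3R^3/t,&d=3,\end{cases}$$

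and $M(t)=0$ for $t\ge R$.

The number of eigenvalues displaced by at least $2t$ is therefore bounded independently of the mesh and of $\alpha,\beta,l$. For fixed $\alpha,\beta,t$, the constant $L$ of Theorem 5 is also bounded independently of the mesh. If $l\ge1$ and $c_1\le1/4$, the factor $\rho_*(3t)$ tends as $t\to0$ to the convergence factor of the PESS iteration for the Stokes problem.

**Example 2.** Now take $P=Q=I$ and $\alpha=\beta=1$, so that the $\lambda_j$ are the eigenvalues of $\mathfrak A$. We use the familiar sensitivity of Toeplitz matrices to corner perturbations [22].

Fix $0<\varepsilon<1/16$ and $\omega=(1+\mathrm i)/2$. Let $Z$ be the lower shift matrix of order $r\ge3$, and put

$$H=I+\varepsilon(Z+Z^T),\qquad B=\Big(\tfrac{1+\varepsilon}2I+\varepsilon(\bar\omega Z+\omega Z^T)\Big)^{1/2},\qquad S=\eta\,e_1e_r^T-\bar\eta\,e_re_1^T.$$

The matrices $H$ and $B$ are Hermitian positive definite. Replacing each complex entry by its real $2\times2$ representation gives a problem (1) with $m=n=2r$ and $\|P-H\|\le2\varepsilon$. Its eigenvalues are the points at which

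$$\mathcal L(\lambda)=\lambda^2I-\lambda(H+S)+B^2=\big(\theta+\tfrac\varepsilon2\big)I+\varepsilon(\bar\omega-\lambda)Z+\varepsilon(\omega-\lambda)Z^T-\lambda S$$

is singular, together with their conjugates. Here $\theta=(\lambda-\omega)(\lambda-\bar\omega)$.

First let $\eta=0$. By the eigenvalue formula for tridiagonal Toeplitz matrices, singularity requires $|\theta+\varepsilon/2|\le2\varepsilon\sqrt{|\theta|}$. This is impossible for $|\theta|\le\varepsilon/4$. So the symmetric problem has no eigenvalue within $\varepsilon/5$ of $\omega$, for any $r$.

For general $\eta$, we have $\mathcal L(\omega)=\frac\varepsilon2I-\mathrm i\varepsilon Z-\omega S$. Take $u_j=(2\mathrm i)^{j-1}$ for $j<r$ and $u_r=(2\mathrm i)^{r-1}-2\omega\bar\eta/\varepsilon$. Rows $2,\dots,r$ of $\mathcal L(\omega)u$ vanish, and the first row vanishes if

$$\omega(2\mathrm i)^{r-1}\eta=\varepsilon/2+\mathrm i|\eta|^2/\varepsilon.$$

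The left side has the smaller modulus at $\eta=0$ and the larger one at $|\eta|=2^{1-r}\varepsilon$. Choose $|\eta|$ in between so that the moduli agree, and then choose $\arg\eta$ to solve the equation.

A real skew-symmetric part of rank four and norm at most $2^{1-r}\varepsilon$ thus creates an eigenvalue at distance at least $\varepsilon/5$ from the unperturbed spectrum. For $P=H$, Remark 1 excludes this behavior as $r\to\infty$. Spectral equivalence of $P$ and $H$, however tight, does not give a dimension-free perturbation bound.

## 6 | CONCLUSIONS

When the first PESS shift is a positive multiple of the symmetric part of $A$, the singular values of the scaled skew-symmetric part control the displacement of the entire spectrum through the sharp inequality (12). For the Oseen discretizations of Example 1, the number of outliers is then bounded independently of the mesh and the parameters. Example 2 shows that the stability of the spectrum can be lost for nearby shifts. The constants in Theorems 4 and 5 are not claimed to be optimal, and $L$ can be very large. We do not know whether the factor $\chi$ in Theorem 4 can be removed.
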